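# From local Vapnik–Chervonenkis entropy to local dimension: a fast-rate bootstrap bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve the Local VC-Entropy bound of Oneto, Anguita and Ridella in the fast-rate regime. Consider an i.i.d. sample, a countable class of binary classifiers, and one bootstrap resample. With high probability, every classifier whose generalization error exceeds an observable threshold has a counterpart that overfits the resample as much as the classifier overfits the sample, up to a prescribed fraction of that error. The threshold depends on the VC-Dimension of the dichotomies with small error, instead of their number. For each fixed multiplier of the empirical error, this gives a fully empirical bound. On every class of VC-Dimension $d$, it is within a factor $1+\varepsilon$ of the best distribution-free bound with that multiplier, up to a term of order $(d+\ln(2/\delta))/n$. To the same accuracy, we determine the worst-case error of consistent classifiers for every such class in the realizable case. In an example, the new additive term is smaller by a factor of order $\ln n$ than those given by the Local VC-Entropy and by local or offset Rademacher averages.

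**Keywords:** Local Vapnik–Chervonenkis entropy; Bootstrap; Fast rates; Generalization error bounds; Complexity measures

## 1. Introduction

A complexity measure is useful to the extent that it tells us how much a learning procedure can overfit. The classical measures (Vapnik, 1998) consider every function in the hypothesis class and every possible sample. Data-dependent measures look only at the observed sample (Bartlett & Mendelson, 2002; Boucheron, Lugosi, & Massart, 2000). Local measures also discard the functions with large error (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006). They lead to fast-rate bounds

$$L(f)\le K\widehat L_n(f)+r\qquad\text{for all } f\in\mathcal F, \tag{1}$$

where $L$ and $\widehat L_n$ are the generalization and empirical errors, $K>1$, and $r$ is a fixed point of the complexity.

Oneto, Anguita, and Ridella (2016) brought localization into the VC Theory through the Local VC-Entropy, the logarithm of the number of dichotomies with small error. Two losses remain. Counting treats nearly identical dichotomies as unrelated, and symmetrization changes the constants in the fixed-point equation.

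Later work addresses these losses separately. Hanneke (2016) and Zhivotovskiy and Hanneke (2018) refine the count through the star number and local packings, up to constant factors. The latter authors use the offset Rademacher averages of Liang, Rakhlin, and Sridharan (2015). Leboeuf, LeBlanc, and Marchand (2021), following Catoni (2004), improve the constants but retain the growth function. Bootstrap penalties for classification go back to Efron (1983) and were analyzed by Fromont (2007). Sharp bootstrap approximations of suprema are also available (Chernozhukov, Chetverikov, & Kato, 2016; Lopes & Masini, 2026), but they rest on Gaussian approximation. At the fixed point in Eq. (1), the number of errors is comparable to the entropy, and the relevant tails are not Gaussian.

We show that the bootstrap nevertheless gives a valid bound in this regime. If $\widehat L_n^*$ is the error on one resample, then with high probability every $f\in\mathcal F$ satisfies

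$$L(f)\le\max\Big\{\widehat r,\ (1+\varepsilon)\big(K\widehat L_n(f)+\widehat B_K\big)\Big\},\qquad \widehat B_K=\max_{g\in\mathcal F}\big[\widehat L_n(g)-K\widehat L^*_n(g)\big]. \tag{2}$$

Here $\widehat r$ is a fixed point of the Local VC-*Dimension*. For fixed $K$, $\varepsilon$ and confidence, it is $O(d/n)$ on a class of VC-Dimension $d$, with no logarithm. The quantity $\widehat B_K$ is exactly the smallest $r$ for which Eq. (1) holds when the sample plays the role of the population. Hence any distribution-dependent bound of the form (1), whatever its proof, can be evaluated at the empirical distribution, at the price of the factor $1+\varepsilon$ and the threshold $\widehat r$.

We also treat classifiers with no empirical errors. Their worst-case error is not determined by the VC-Dimension and the star number (Hanneke, 2016; Zhivotovskiy & Hanneke, 2018). We characterize it for every class, up to a factor $1+\varepsilon$ and a term of order $d/n$, and show that our bound attains it. We are not aware of an earlier characterization of this kind.

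These results have three limits. Optimality is meant for each class, in the worst case over distributions. The leading constant is identified only when the bound is much larger than $d/n$. Finally, the constant in $\widehat r$ grows polynomially in $K/\varepsilon$, so we claim no improvement of the square-root bounds obtained as $K\to1$.

Section 2 sets up the framework, and Section 3 proves the new bound. Section 4 establishes its optimality. Section 5 compares it with the Local VC-Entropy and the Local Rademacher Complexity, and Section 6 concludes.

## 2. A local Vapnik–Chervonenkis dimension

Let $z_i=(X_i,Y_i)$, $i=1,\dots,n$, be drawn independently from a distribution $\mu$ on $\mathcal X\times\{\pm1\}$, and let $\widehat\mu$ be their empirical distribution. Let $\mathcal F$ be a nonempty class of measurable $\{\pm1\}$-valued functions. We take $\mathcal F$ countable to avoid questions of measurability. The error set of $f$ is $A_f=\{(x,y):f(x)\ne y\}$.

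Draw $J_1,J_2,\dots$ independently and uniformly from $\{1,\dots,n\}$, and put

$$L(f)=\mu(A_f),\qquad \widehat L_n(f)=\widehat\mu(A_f),\qquad \widehat L^*_n(f)=\frac1n\sum_{s=1}^n 1_{A_f}(z_{J_s}).$$

Oneto et al. (2016) localize the dichotomies of the sample by considering

$$\widehat{\mathcal F}_r=\big\{(f(X_1),\dots,f(X_n)):\ f\in\mathcal F,\ \widehat L_n(f)\le r\big\}.$$

The empirical Local VC-Entropy is $\widehat{LH}_n(r)=\ln|\widehat{\mathcal F}_r|$. We define the empirical **Local VC-Dimension** $\widehat{LD}_n(r)$ as the largest number of coordinates shattered by $\widehat{\mathcal F}_r$. Both are set to zero if $\widehat{\mathcal F}_r$ is empty. We always have $\widehat{LD}_n(r)\ln2\le\widehat{LH}_n(r)$, and the entropy can be larger by a factor of order $\ln n$.

Write $\nu=n\mu$ and $S(u)=\sum_{i\le n}u(z_i)$, identifying sets with their indicators. The $\sigma_i$ are independent Rademacher variables. For an integer $k$ and a real $j\ge0$, define

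$$\mathcal A_k=\{A_f: k-1<nL(f)\le k\},\qquad E_{k,j}=\{\exists A\in\mathcal A_k:\ S(A)\le j\},$$

$$R_k=\sup_{B\in\mathcal A_k}\ \mathbb E\sup_{A\in\mathcal A_k}\Big|\sum_{i=1}^n\sigma_i1_{A\cap B}(z_i)\Big|.$$

The average $R_k$ measures the class *inside a single error set*, which contains about $k$ sample points. This is why no $\ln n$ will appear. We also use the Poisson rate function $h(x)=1-x+x\ln x$.

We rely on symmetrization, Chernoff's bounds, and four standard facts (see Boucheron, Lugosi, & Massart, 2013).

* **(F1) Contraction.** For a finite $V\subset\mathbb R^m$ and an $a$-Lipschitz $\psi$, we have $\mathbb E\max_V\sum\sigma_i\psi(v_i)\le a\,\mathbb E\max_V\sum\sigma_iv_i$. If $|a_i|\le a$, then $\mathbb E\max_V|\sum\sigma_ia_iv_i|\le a\,\mathbb E\max_V|\sum\sigma_iv_i|$.
* **(F2) Dudley–Haussler.** If $V\subset\{0,1\}^m$ has VC-Dimension $D$, then $\mathbb E\max_V|\sum\sigma_iv_i|\le C\sqrt{m(D+1)}$, with $C$ universal.
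* **(F3) Concentration of the dimension** (Boucheron et al., 2000). If $D$ is the VC-Dimension of a fixed class on independent points, then $\mathbb P\{D<\mathbb ED/2\}\le e^{-\mathbb ED/8}$.
* **(F4) Entropy method.** Let $Z$ be a function of independent variables with all exponential moments finite, and let $Z_i'$ be obtained by redrawing the $i$th variable. Then $\operatorname{Ent}(e^{sZ})\le\sum_i\mathbb E[s(Z_i'-Z)_+(e^{sZ'_i}-e^{sZ})]$. If $\operatorname{Ent}(e^{sZ})\le vs^2\mathbb Ee^{sZ}$ for $|s|\le1$, then $\ln\mathbb Ee^{s(Z-\mathbb EZ)}\le vs^2$ for $|s|\le1$.

## 3. A generalization bound based on the Local VC-Dimension

The proof has three steps. If a given amount of overfitting is not too unlikely, the class contains many weakly overlapping ways of producing it. The same overlaps control a second moment computation for the resample. Concentration then turns the resulting small probability into a large one.

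In the lemmas, $0<\eta\le\eta_0$ for a small universal constant $\eta_0\le1/3$, and

$$\ell=\ln(1/\eta),\qquad \tau=\eta^2,\qquad\gamma=\tau^2/\ell^2 .$$

We begin with a bound on a maximal likelihood ratio. Related bounds by empirical process averages appear in Opper and Haussler (1999) and Augeri (2021).

**Lemma 3.1.** *For a finite nonempty set $\Theta$ of bounded nonnegative measurable functions,*

$$\mathbb E\max_{\theta\in\Theta}\exp\big(\nu(1-e^{-\theta})-S(\theta)\big)\le2\exp\Big(8\,\mathbb E\max_{\theta\in\Theta}\sum_{i=1}^n\sigma_i\theta(z_i)\Big).$$

*Proof.* Add a point $*$ at which every $\theta$ vanishes, and draw $z_1',\dots,z'_{2n}$ from $\mu'=(\mu+\delta_*)/2$. Put $\xi_\theta(z)=\mu'(1-e^{-\theta})-\theta(z)$, so that $\mu'(e^{\xi_\theta})\le1$. With probability at least $1/2$, at most $n$ draws differ from $*$. Since $\theta\ge0$, the left side of the lemma is at most $2\,\mathbb E\exp\max_\theta\sum_{i\le2n}\xi_\theta(z_i')$.

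Let $V:\mathbb R^\Theta\to\mathbb R$ be convex and nondecreasing, with $V(x+a\mathbf 1)=V(x)+a$. Write $\boldsymbol\theta(z)=(\theta(z))_{\theta\in\Theta}$. We claim that, for $z\sim\mu'$,

$$\ln\mathbb Ee^{V(x+\xi(z))}\le\mathbb EV(x+4\sigma\boldsymbol\theta(z)). \tag{3}$$

Let $q$ be the probability density with respect to $\mu'$ proportional to $e^{V(x+\xi(z))}$, and let $H=\mu'(q\ln q)$. This density is largest at $*$, so $q\le2$. The variational formula for relative entropy gives $\mathbb E_q\xi_\theta\le H$ for every $\theta$. Thus the left side of Eq. (3) equals

$$\mathbb E_qV(x+\xi)-H\le\mathbb E_qV(x+\xi-\mathbb E_q\xi)\le\mathbb E_q\mathbb E_\sigma V(x+2\sigma\boldsymbol\theta(z)),$$

where the last step is symmetrization. The function $u_a(z)=\mathbb E_\sigma V(x+a\sigma\boldsymbol\theta(z))-V(x)$ is nonnegative, convex in $a$, and zero at $a=0$. Hence $\mathbb E_qu_2\le2\mu'(u_2)\le\mu'(u_4)$, which proves Eq. (3).

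As a function of $x$, the right side of Eq. (3) has the three properties required of $V$. Starting from $V=\max$ and iterating $2n$ times gives

$$\ln\mathbb E\exp\max_\theta\sum_{i\le2n}\xi_\theta(z_i')\le4\,\mathbb E\max_\theta\sum_{i\le2n}\sigma_i\theta(z_i').$$

By Jensen's inequality, replacing each $*$ with a draw from $\mu$ can only increase the right side. Splitting the sum into two halves finishes the proof. ∎

The next lemma assigns to each error set a factor $\phi_A$, which describes how to thin the sample inside $A$. A constant factor would not suffice, because parts shared by many sets must be thinned less. The idea of testing a first moment on shared parts is familiar from Bolthausen and Kistler (2006) and from spread measures (Frankston, Kahn, Narayanan, & Park, 2021). Here we obtain the factors from a convex program.

**Lemma 3.2.** *Suppose that $k\ge2$, $R_k\le\gamma k$ and $\mathbb P(E_{k,j})\ge e^{-\tau k}$. There are a probability $\pi$ on a finite $\mathcal A\subset\mathcal A_k$ and functions $\phi_A$, $A\in\mathcal A$, with values in $[\eta,1]$ and equal to $1$ outside $A$, such that*

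$$\nu(\phi_A1_A)\le j+\eta k,\qquad \mathbb E_{A,B\sim\pi}\exp\nu\big(1_B\,h(\phi_A)\big)\le5e^{17\tau k}, \tag{4}$$

*where $A$ and $B$ are independent.*

*Proof.* Choose a finite $\mathcal A\subset\mathcal A_k$ for which $E=\{\exists A\in\mathcal A:S(A)\le j\}$ has probability at least $e^{-\tau k}/2$. Let $\pi$ be the conditional law, given $E$, of the first such $A$ in a fixed order. We work with functions that are constant on the cells of the partition generated by $\mathcal A$, and we discard null cells.

For $A\in\mathcal A$, let $\phi_A$ minimize $\ln\mathbb E_{B\sim\pi}\exp\nu(1_Bh(\phi))$ subject to

$$\eta\le\phi\le1,\qquad\phi=1\text{ outside }A,\qquad\nu(\phi1_A)\le j+\eta\nu(A).$$

The feasible set is a nonempty compact polytope, and its members satisfy the first part of Eq. (4). Denote the minimum by $\ln G_A$, and set

$$\theta_A=-\ln\phi_A,\qquad \pi_A(B)=\frac{\pi(B)e^{\nu(1_Bh(\phi_A))}}{G_A},\qquad\rho_A=\mathbb E_{B\sim\pi_A}1_B .$$

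The derivative of the objective with respect to the value on a cell $c\subset A$ is $-\nu(c)\rho_A(c)\theta_A(c)$. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give a multiplier $\lambda_A\ge0$ with $\rho_A\theta_A\le\lambda_A$ on $A$. If $\lambda_A>0$, the last constraint is an equality, and

$$\rho_A\theta_A=\lambda_A\ \text{ on }A\cap\{\phi_A>\eta\},\qquad\theta_A=\min\{\lambda_A/\rho_A,\ell\}\ \text{ on }A. \tag{5}$$

*Case $\lambda_A<\tau$.* The relative entropy of $\pi_A$ with respect to $\pi$ is nonnegative, and $h(\phi_A)\le\theta_A$. Therefore

$$\ln G_A\le\nu(\rho_Ah(\phi_A))\le\lambda_A\nu(A)\le\tau k .$$

*Case $\lambda_A\ge\tau$.* Whenever $S(A)\le j$, Eq. (5) gives

$$S(\rho_A\theta_A)\le\lambda_Aj=\lambda_A\big(\nu(\phi_A1_A)-\eta\nu(A)\big)\le\nu(\rho_A\theta_A\phi_A).$$

Since $1-\phi_A=h(\phi_A)+\theta_A\phi_A$, Jensen's inequality under $\pi_A$ then yields

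$$\mathbb E_{B\sim\pi}\,e^{\nu((1-\phi_A)1_B)-S(\theta_A1_B)}\ \ge\ G_A\,e^{\nu(\rho_A\theta_A\phi_A)-S(\rho_A\theta_A)}\ \ge\ G_A. \tag{6}$$

The map $\psi(u)=\min\{1/u,\ell\}$ is $\ell^2$-Lipschitz on $[0,\infty)$, and

$$\theta_A=\big(\psi(\rho_A/\lambda_A)-\ell+\ell1_A\big)_+ .$$

Also, $\rho_A/\lambda_A$ is a nonnegative combination of indicators from $\mathcal A$ with total weight at most $1/\tau$. Two applications of (F1) show that, for each fixed $B\in\mathcal A$,

$$\mathbb E\max_{A:\lambda_A\ge\tau}\sum_i\sigma_i(\theta_A1_B)(z_i)\le(\ell^2/\tau+\ell)R_k\le2\tau k .$$

Apply Eq. (6) to the set selected on $E$, bound its integrand by the maximum over all $A$ with $\lambda_A\ge\tau$, and use Lemma 3.1 for each $B$. This gives

$$\mathbb E_{A\sim\pi}\big[G_A1_{\{\lambda_A\ge\tau\}}\big]\le\frac{2e^{16\tau k}}{\mathbb P(E)}\le4e^{17\tau k}.$$

Adding the contribution of the first case proves Eq. (4). ∎

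We now pass to the resample. Combining a weak second moment estimate with concentration is a device of Frieze (1990).

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, let $16/\tau\le k\le n$. With probability at least $1-3e^{-\tau k/2}$, some $g\in\mathcal F$ satisfies*

$$|n\widehat L_n(g)-k|\le C_1\eta k,\qquad n\widehat L_n^*(g)\le j+C_1\eta k,$$

*where $C_1$ is universal.*

*Proof.* Let $N$ be an independent Poisson variable of mean $n$, and let $M_i=|\{s\le N:J_s=i\}|$. The $M_i$ are independent Poisson variables of mean one, independent of the sample. With $\mathcal A,\pi,\phi_A,\theta_A$ as above, define

$$\Delta(A)=|S(A)-k|+\Big(\sum_iM_i1_A(z_i)-j\Big)_+,\qquad Z=\min_{A\in\mathcal A}\Delta(A).$$

*Step 1: change of measure.* Put $w_{A,i}=1-\phi_A(z_i)-M_i\theta_A(z_i)$. This variable vanishes when $z_i\notin A$, and $\mathbb E[e^{w_{A,i}}\mid z_i]=1$. Let $Q_A$ have density $\Lambda_A=\exp\sum_iw_{A,i}$. Under $Q_A$, the pairs $(z_i,M_i)$ are independent, $z_i\sim\mu$, and $M_i$ is conditionally Poisson with mean $\phi_A(z_i)$. In particular,

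$$\mathbb E_{Q_A}[w_{A,i}\mid z_i]=h(\phi_A(z_i)),\qquad\mathbb E_{Q_A}[w_{A,i}^2\mid z_i]=\big(h(\phi_A)^2+\phi_A\theta_A^2\big)(z_i)\le2\cdot1_A(z_i).$$

Symmetrize, and split the terms according to whether $|w_{A,i}|\le1/\tau$. Using (F1) for the small terms and the second moment for the others, we get

$$\mathbb E_{Q_A}\max_{B\in\mathcal A}\Big|\sum_iw_{A,i}1_B(z_i)-\nu(1_Bh(\phi_A))\Big|\le2\Big(\frac{R_k}\tau+2\tau k\Big)\le6\tau k .$$

Eq. (4) and variance bounds also give $\mathbb E_{Q_A}\Delta(A)\le1+\sqrt k+\eta k+\sqrt{2k}\le2\eta k$. Let $T_A$ be the event that $\Delta(A)\le8\eta k$ and

$$\sum_iw_{A,i}1_B(z_i)\le\nu(1_Bh(\phi_A))+24\tau k\qquad\text{for all }B\in\mathcal A. \tag{7}$$

By Markov's inequality, $Q_A(T_A)\ge1/2$.

*Step 2: second moment.* Let $U=\mathbb E_{A\sim\pi}\Lambda_A1_{T_A}$, so that $\mathbb EU\ge1/2$. In the product $\Lambda_A1_{T_A}\Lambda_B$, use Eq. (7) to bound the factors of $\Lambda_A$ with $z_i\in B$. What remains is

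$$\prod_{i:z_i\notin B}e^{w_{A,i}}\prod_{i:z_i\in B}e^{w_{B,i}},$$

whose conditional mean given the sample is one. Eq. (4) now gives $\mathbb EU^2\le5e^{41\tau k}$. Therefore

$$\mathbb P\{Z\le8\eta k\}\ge\mathbb P\{U>0\}\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge e^{-42\tau k}. \tag{8}$$

*Step 3: concentration.* Let $\widehat A$ be the first minimizer of $\Delta$, and replace $(z_i,M_i)$ with an independent copy $(z_i',M_i')$. Removing the old pair increases $\Delta(\widehat A)$ by at most $a_i=1\{z_i\in\widehat A,\ S(\widehat A)\le k\}$. Inserting the new pair increases it by at most $(1+M_i')1_{\widehat A}(z_i')$. Thus $D_i=(Z_i'-Z)_+$ satisfies

$$D_i^2e^{D_i}\le(2+M_i')^2e^{2+M_i'}\big(a_i+1_{\widehat A}(z_i')\big).$$

Since $\sum_i a_i\le k$ and $\nu(\widehat A)\le k$, averaging over the copies gives $\sum_i\mathbb E'[D_i^2e^{D_i}]\le C_0k$, with $C_0$ universal. For $|s|\le1$, we have $sD_i(e^{sZ'_i}-e^{sZ})\le s^2e^{sZ}D_i^2e^{D_i}$. By (F4),

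$$\ln\mathbb Ee^{\pm\eta(Z-\mathbb EZ)}\le C_0\tau k .$$

The minus sign and Eq. (8) give $\mathbb EZ\le(50+C_0)\eta k$. The plus sign then gives $Z\le(51+2C_0)\eta k$, except with probability $e^{-\tau k}$. For $\eta_0$ small enough, this also implies $S(\widehat A)\le2k$.

*Step 4: a resample of size $n$.* We have $N\ge(1-\eta)n$, except with probability $e^{-\tau n/2}$. Condition on the sample, $N$, and $J_1,\dots,J_N$, which determine $\widehat A$. On the two good events above, the number of indices $N<s\le n$ with $z_{J_s}\in\widehat A$ is binomial with mean at most $2\eta k$. It exceeds $5\eta k$ with probability at most $e^{-\eta k}$. Take $g$ with $A_g=\widehat A$, and $C_1=56+2C_0$. ∎

The assumption on $R_k$ can be checked from the sample.

**Lemma 3.4.** *There are universal constants $c,C_2>0$ such that, if $R_k>\gamma k$ and $k\ge C_2\gamma^{-2}$, then*

$$\mathbb P\big\{\widehat{LD}_n(6k/n)<c\gamma^2k\big\}\le3e^{-c\gamma^2k}.$$

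*Proof.* Choose $B\in\mathcal A_k$ for which the expectation defining $R_k$ exceeds $\gamma k$. Let $D$ be the VC-Dimension of $\{A\cap B:A\in\mathcal A_k\}$ on the sample. By (F2) and the Cauchy–Schwarz inequality, $\gamma k<C\sqrt{k(\mathbb ED+1)}$. Hence $\mathbb ED\ge8c\gamma^2k$ for suitable $c\le1/4$ and $C_2$. By (F3), $D\ge d_0:=\lceil c\gamma^2k\rceil$, except with probability $e^{-c\gamma^2k}$. If $6k\ge n$, the proof is complete.

Otherwise, condition on which sample points fall in $B$ and on their values. When $D\ge d_0$, use only this information to choose $2^{d_0}\le2^k$ sets of $\mathcal A_k$ that shatter $d_0$ of those points. For each chosen set, the number of its sample points outside $B$ is conditionally binomial, with mean at most $k/(1-\mu(B))\le1.2k$. The probability that one of these numbers exceeds $4k$ is at most

$$2^k e^{1.2(e-1)k-4k}\le e^{-k}.$$

Finally, $S(B)\le2k$, except with probability $e^{-k/3}$. Outside these three exceptional events, each chosen set contains at most $6k$ sample points, so $\widehat{LD}_n(6k/n)\ge d_0$. ∎

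We can now state the main result.

**Theorem 3.5.** *There is a universal constant $C$ with the following property. For $\eta\in(0,1/2]$ and $\delta\in(0,1)$, define*

$$\widehat r=\sup\Big\{r\ge0:\ nr\le C\eta^{-9}\Big(\widehat{LD}_n(r)+\ln\frac2\delta\Big)\Big\}. \tag{9}$$

*With probability at least $1-\delta$ over the sample and the resample, for every $f\in\mathcal F$ with $L(f)>\widehat r$ there is $g\in\mathcal F$ such that*

$$\big|\widehat L_n(g)-L(f)\big|\le\eta L(f),\qquad\widehat L^*_n(g)\le\widehat L_n(f)+\eta L(f). \tag{10}$$

*Proof.* It suffices to treat $\eta\le\eta_0$ and to prove Eq. (10) with a universal multiple of $\eta$, since rescaling $\eta$ changes only $C$. Put $k_0=C_3\eta^{-9}\ln(2/\delta)$. For each integer $k\in[k_0,n]$ with $\mathcal A_k\ne\emptyset$, we exclude the following events. The choice among the cases is deterministic.

* If $R_k>\gamma k$, exclude the event of Lemma 3.4.
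* If $R_k\le\gamma k$, consider each $j\in\{0,\dots,k\}$. Exclude $E_{k,j}$ if its probability is less than $e^{-\tau k}$. Otherwise exclude the failure of the conclusion of Lemma 3.3.

The excluded events have total probability at most $\sum_{k\ge k_0}3(k+1)e^{-c\gamma^2k}$. Since $\gamma^{-2}\ln(1/\gamma)=O(\eta^{-9})$, a large universal $C_3$ makes this sum at most $\delta$. It also ensures the lower bounds on $k$ in the lemmas, and $1/(k+1)\ge e^{-\tau k}$.

Suppose that no excluded event occurs. Let $L(f)>\widehat r$ and $k=\lceil nL(f)\rceil$. Since $6k/n>\widehat r$, Eq. (9) gives

$$6k>C\eta^{-9}\big(\widehat{LD}_n(6k/n)+\ln(2/\delta)\big).$$

For $C$ large, this implies $k\ge k_0$ and $\widehat{LD}_n(6k/n)<c\gamma^2k$. Consequently $R_k\le\gamma k$.

Let $j=\min\{n\widehat L_n(f),k\}$. If $j<k$, then $E_{k,j}$ has occurred, so its probability is at least $e^{-\tau k}$. If $j=k$, the same holds because Markov's inequality gives $\mathbb P(E_{k,k})\ge1/(k+1)$. In both cases the conclusion of Lemma 3.3 holds. Since $0\le k-nL(f)<1\le\eta k$ and $k\le2nL(f)$, Eq. (10) follows with $2(C_1+1)\eta$ in place of $\eta$. ∎

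The theorem yields a bound of the usual form.

**Corollary 3.6.** *Let $K\ge1$ and $\varepsilon\in(0,1]$, and define $\widehat r$ with $\eta=\varepsilon/(2K+2)$. With probability at least $1-\delta$, Eq. (2) holds for every $f\in\mathcal F$.*

*Proof.* If $L(f)>\widehat r$, Eq. (10) gives

$$K\widehat L_n(f)+\widehat B_K\ge K\widehat L_n(f)+\widehat L_n(g)-K\widehat L_n^*(g)\ge(1-\varepsilon/2)L(f).$$

It remains to note that $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

## 4. Optimality for every class

In this section $\mathcal F$ has VC-Dimension $1\le d<\infty$, so that $\widehat r\le C\eta^{-9}(d+\ln(2/\delta))/n$.

**Proposition 4.1.** *Suppose that, for every finitely supported distribution $\mu'$, Eq. (1) holds with $r=\Gamma(\mu')$ with probability at least $1-\delta$ on samples of size $n$ from $\mu'$. Then, under every $\mu$, we have $\widehat B_K\le\Gamma(\widehat\mu)$ with probability at least $1-\delta$.*

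*Proof.* Given the sample, the resample consists of $n$ independent draws from $\widehat\mu$. Under $\widehat\mu$, the generalization error is $\widehat L_n$. Apply the assumption with $\mu'=\widehat\mu$. ∎

In particular, take $\Gamma$ to be the best distribution-free value for the class. The right side of Eq. (2) is then at most the larger of $\widehat r$ and $1+\varepsilon$ times the best bound of the form (1).

Consistent classifiers, those with $\widehat L_n(f)=0$, need a further argument, because the function $g$ in Eq. (10) may make some errors on the resample. Call $\mu$ *realizable* if $L(f_0)=0$ for some $f_0\in\mathcal F$. For such $\mu$, Theorem 3.5 shows that, with probability at least $1-\delta$, every consistent classifier has error at most

$$\widehat U=\max\Big\{\widehat r,\ \frac1{1-\eta}\max\big\{\widehat L_n(g):g\in\mathcal F,\ \widehat L_n^*(g)\le2\eta\widehat L_n(g)\big\}\Big\}.$$

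Let $W_n$ be the supremum, over realizable $\mu$, of the smallest median of $\sup\{L(f):\widehat L_n(f)=0\}$. No distribution-free bound for all consistent classifiers, with confidence at least $1/2$, can be smaller than $W_n$.

To describe $W_n$, define the *overlap entropy*

$$O_n(\mu,k)=\sup_\pi\Big(-\ln\mathbb E_{A,B\sim\pi}\,e^{-\nu(A\setminus B)}\Big),$$

where $\pi$ ranges over finitely supported probabilities on $\mathcal A_k$ and $\sup\emptyset=-\infty$. This is a similarity-sensitive entropy in the sense of Leinster and Cobbold (2012). It never exceeds $\min\{k,\ln|\mathcal A_k|\}$. Let $k_\zeta$ be the largest $k\in\{0,\dots,n\}$ such that $O_n(\mu,k)\ge(1-\zeta)k$ for some realizable $\mu$.

**Theorem 4.2.** *Let $\varepsilon\in(0,1/10]$ and $\zeta=\varepsilon^2/8$. There are $\eta>0$ and $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$(1-3\varepsilon)k_\zeta-C_\varepsilon\ \le\ nW_n\ \le\ k_\zeta+C_\varepsilon d. \tag{11}$$

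*Moreover, for every realizable $\mu$, with probability at least $1-\delta$,*

$$\widehat U\le(1+6\varepsilon)W_n+C_\varepsilon\frac{d+\ln(2/\delta)}n. \tag{12}$$

*Proof.* Choose $\eta\le1/3$ with $12\eta\ell\le\zeta/2$, where $\ell=\ln(1/\eta)$. The constant $C_\varepsilon$ may increase from line to line.

*Upper bound.* Let $\mu$ be realizable and $k\ge C_\varepsilon d$. By (F2), $R_k\le\eta k$. Suppose that $\mathbb P(E_{k,2\eta k})\ge e^{-\eta k}$. As in Lemma 3.2, pass to a finite subfamily that retains half of this probability, and let $\pi$ be the conditional law of the first witness. Whenever $S(A)\le2\eta k$,

$$\nu(A\cap B)\le(1-\eta)\nu(A\cap B)-\ell S(A\cap B)+3\eta\ell k .$$

For each $B$, apply Lemma 3.1 to the functions $\ell1_{A\cap B}$. This gives $\mathbb E_{A,B}e^{\nu(A\cap B)}\le4e^{12\eta\ell k}$. Since $\nu(A)>k-1$, we obtain $O_n(\mu,k)\ge(1-\zeta/2)k-3\ge(1-\zeta)k$. Hence $k\le k_\zeta$.

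Summing $e^{-\eta k}$ over the larger values of $k$ shows that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\widehat L_n(f)\le2\eta L(f)\quad\Longrightarrow\quad nL(f)\le k_\zeta+C_\varepsilon\big(d+\ln(2/\delta)\big). \tag{13}$$

Taking $\delta=1/2$ proves the right side of Eq. (11).

*Lower bound.* We adapt the planting argument of Mossel, Niles-Weed, Sun, and Zadik (2022), removing one error set from the support of the distribution. We may assume that $k=k_\zeta\ge C_\varepsilon$. Choose a realizable $\mu$, with $L(f_0)=0$, and a probability $\pi$ such that $\mathbb E_{A,B}e^{-\nu(A\setminus B)}\le e^{-(1-2\zeta)k}$. Then

$$\mathbb E_{A,B}\,e^{\nu(A\cap B)}\le e^{2\zeta k}. \tag{14}$$

Put $u(z)=\pi\{A:z\in A\}$. By Jensen's inequality,

$$\Big(\frac{k-1}n\Big)^2\le\mu(u^2)=\mathbb E_{A,B}\,\mu(A\cap B)\le\frac{2\zeta k}n .$$

It follows that $\mu(u)\le k/n\le3\zeta$. Hence some point $z_0\notin A_{f_0}$ has $u(z_0)\le3\zeta$.

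Add a point $*$ that belongs to no error set. Let $\mu_0=(1-\varepsilon)\mu+\varepsilon\delta_*$ and $\mu_A=\mu_0(\cdot\mid A^c)$, and let $p_A$ be the density of $\mu_A^n$ with respect to $\mu_0^n$. Then

$$\mu_0^n(p_Ap_B)=\left[\frac{1-\mu_0(A\cup B)}{(1-\mu_0(A))(1-\mu_0(B))}\right]^n\le\exp\frac{(1-\varepsilon)\nu(A\cap B)}{(1-3\zeta)^2}\le e^{(1-\varepsilon/2)\nu(A\cap B)} .$$

Draw $A\sim\pi$, then a sample from $\mu_A^n$, and then $B$ from the posterior distribution of $A$ given that sample. The set $B$ has law $\pi$ and contains no sample point. With $\bar p=\mathbb E_Ap_A$, the joint density with respect to $\pi\otimes\pi\otimes\mu_0^n$ is $p_Ap_B/\bar p$.

The event $\{\bar p<e^{-\zeta k}\}$ has probability at most $e^{-\zeta k}$ in this experiment. On its complement, use $1/\bar p\le e^{\zeta k}$, the last display, and Eq. (14). We get

$$\mathbb P\{\nu(A\cap B)>\varepsilon k\}\le e^{-\zeta k}+e^{\zeta k}e^{-\varepsilon^2k/2}e^{2\zeta k}=2e^{-\zeta k}.$$

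Thus, with probability at least $1-3\zeta-2e^{-\zeta k}>1/2$, the set $B$ avoids both the sample and $z_0$, and

$$n\mu_A(B)\ge(1-\varepsilon)(k-1-\varepsilon k)\ge(1-3\varepsilon)k .$$

This probability exceeds $1/2$ for some fixed $A$. Move the mass of $\mu_A$ at $*$ to $z_0$. The resulting distribution is realized by $f_0$, which proves the left side of Eq. (11).

*The empirical bound.* The distribution $\widehat\mu$ is realizable almost surely. Applying Eq. (13) to it gives $n\widehat U\le(1+\varepsilon)k_\zeta+C_\varepsilon(d+\ln(2/\delta))$ with probability at least $1-\delta$. Eq. (12) follows from Eq. (11), because $(1+\varepsilon)/(1-3\varepsilon)\le1+6\varepsilon$. ∎

For $2\le d\le n$, we also have $W_n\ge(d-1)/(16n)$ by the classical construction (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989). Put mass $1/(8n)$ on each of $d-1$ points of a shattered set, and the rest on the last point. With probability at least $3/4$, at least half of the light points are unseen, and a consistent classifier errs on all of these. Fixing $\varepsilon=1/10$, we conclude that $W_n$ is within universal constant factors of $(k_\zeta+d)/n$ for every such class.

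## 5. Connections with the Local VC-Entropy and the Local Rademacher Complexity

### 5.1. Recovering a Local VC-Entropy bound

Fix $K>1$ and let

$$r_H=\sup\big\{r\ge0:\ h(1/K)\,nr\le2\widehat{LH}_n(r)+\ln(2/\delta)\big\}.$$

Order the dichotomies by empirical error. If the $i$th has error $r>r_H$, then $\ln i\le\widehat{LH}_n(r)$. By Chernoff's bound, its resample error is at most $r/K$ with probability at most $e^{-h(1/K)nr}\le\delta/(2i^2)$. Summing over $i$ gives $\widehat B_K\le r_H$ with probability at least $1-\delta$.

Since $\widehat{LD}_n\ln2\le\widehat{LH}_n$, both $\widehat B_K$ and $\widehat r$ are at most fixed points of the Local VC-Entropy. For fixed $K$ and $\varepsilon$, Corollary 3.6 therefore implies a bound of the kind proposed by Oneto et al. (2016), up to the constants in the fixed-point equation.

### 5.2. A logarithmic gain

Let $X$ be uniform on $m=\lfloor4n/(7\ln n)\rfloor$ points, and let $Y=-1$. Let $\mathcal F$ consist of the functions that equal $+1$ on at most one point, so that $d=1$. For a nonconstant $g$,

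$$\mathbb P\big\{\widehat L_n^*(g)\le\widehat L_n(g)/50\big\}\le\mathbb Ee^{-h(1/50)n\widehat L_n(g)}\le\exp\Big(-\frac nm\big(1-e^{-h(1/50)}\big)\Big)\le n^{-1.03}.$$

Hence $\widehat B_{50}=0$ with probability tending to one. With $\varepsilon=1/50$ and fixed $\delta$, Corollary 3.6 certifies $L(f)\le\max\{51\widehat L_n(f),\,O(1/n)\}$.

Now attach Rademacher signs to the observations. The number of domain points that receive no negative sign has mean $n^{1/8-o(1)}$. Its variance is at most its mean, by negative correlation, so such a point exists with probability tending to one. Conditionally on the signs and the negatively signed observations, the first such point has a binomial number of observations. With probability tending to one, its mean is $(7/8+o(1))\ln n$ and the number lies between $\frac12\ln n$ and $2\ln n$.

At the radius $r=2\ln n/n$, the Local Rademacher Complexity is therefore of order $r$ in expectation. Also, $\widehat{LH}_n(r)=(1/2-o(1))nr$ in probability, since almost all domain points occur between $1$ and $2\ln n$ times. The sub-root fixed points built on either measure are thus of order at least $\ln n/n$. The same holds, for every $K$, for the offset bound

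$$\frac1n\,\mathbb E\max_{f\in\mathcal F}\sum_i\big((K+1)\sigma_i-(K-1)\big)1_{A_f}(z_i)$$

of Zhivotovskiy and Hanneke (2018, Lemma 5 of the arXiv version).

### 5.3. The dimension term is needed

Let $b\to\infty$ with $b\le n/2$. Split a region of mass $b/n$ into $n^3$ equal atoms, let $Y=-1$, and let $\mathcal F$ contain all functions that equal $-1$ outside the region. With probability tending to one, $\widehat{LD}_n\le(1+o(1))b$, and some consistent $f$ has $L(f)=(1-o(1))b/n$.

The resample omits $(e^{-1}+o(1))b$ of the observations in the region. Every $g$ therefore satisfies $\widehat L_n(g)-\widehat L^*_n(g)\le(e^{-1}+o(1))b/n$, which contradicts Eq. (10) for $\eta\le1/4$. The threshold in Theorem 3.5 cannot, in general, be of smaller order than the Local VC-Dimension divided by $n$.

### 5.4. Computation

If observation $i$ appears $m_i$ times in the resample, then $n\widehat B_K=\max_g\sum_i(1-Km_i)1_{A_g}(z_i)$. This is a single weighted empirical risk minimization. The omitted observations have their labels flipped and weight one, while the others have weight $Km_i-1$. Any upper bound on $\widehat{LD}_n$, such as $d$, can be used in Eq. (9), so no dichotomies need to be counted.

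## 6. Conclusions

Above a threshold set by the Local VC-Dimension, one bootstrap resample reveals all the overfitting that a class can exhibit, up to a small fraction of the generalization error. For a fixed multiplier of the empirical error, and for consistent classifiers in the realizable case, the resulting bounds are optimal for each VC class in the worst case over distributions. They lose only a factor $1+\varepsilon$ and a term of order $(d+\ln(2/\delta))/n$.

We have not evaluated the universal constant in Eq. (9), and we do not expect the exponent $9$ to be best possible. Finding the correct dependence on $\eta$ is the main open problem for practical use.
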